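# Which risks based on M-location can be learned efficiently?

Claude

*Autonomous unpublished manuscript*

**Abstract.** M-locations and location–deviation risks judge a predictor by passing its loss through a scalar wrapper. Most wrappers destroy convexity, and existing efficient methods then guarantee only stationarity. We determine which wrappers permit efficient global learning against norm-bounded linear predictors, when the output need not be linear. There are exactly two kinds: the non-decreasing convex wrappers and the real-analytic wrappers. For these, a polynomial-time algorithm attains excess risk $O(n^{-1/2})$ in any dimension, for every convex analytic loss. For every other wrapper, some convex analytic loss forces super-polynomial statistical query cost.

## 1 Introduction

A learning algorithm is usually judged by the mean of its test loss. Other summaries of the loss distribution are often more relevant, and Holland (2020) studies two of them. For a random loss $Z$, a dispersion function $\rho$ and parameters $\sigma,\eta>0$, they are the *M-location* and the *location–deviation risk*,
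$$
\operatorname*{arg\,min}_{\theta}\ \mathbf E\,\rho\Big(\frac{Z-\theta}{\sigma}\Big),
\qquad
\min_\theta\Big[\theta+\eta\,\mathbf E\,\rho\Big(\frac{Z-\theta}{\sigma}\Big)\Big].
$$
His concrete choice is $\rho'=\arctan$, with limiting dispersions $|u|$ at $\sigma=0$ and $u^2$ at $\sigma=\infty$. He sets the M-location aside as computationally intractable, and shows that stochastic gradient methods find nearly stationary points of the second risk.

Neither risk need be convex in the predictor, so stationarity does not bound the excess risk. This leaves the basic design question open: *for which $\rho$ can one efficiently find a predictor whose risk is nearly optimal?*

**Approach.** We compete with the best linear predictor in a Hilbert ball, under an arbitrary data distribution. The learner may be improper, meaning that its output need not be linear. It can then fit the moments of a prediction by convex programming, and convert them into an actual prediction separately at each input. The conversion loses almost nothing.

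**Contributions.** Both risks are determined by one scalar wrapper $\phi$, and the answer is the same for both.

- If $\phi$ is real-analytic, the risk can be learned in polynomial time at a dimension-free root-$n$ rate (Theorem 3). This covers the arctangent M-location and all of Holland's risks with $\sigma>0$.
- Polynomial statistical query complexity for all convex analytic losses holds if and only if $\phi$ is real-analytic, or non-decreasing and convex (Theorem 5). Outside the latter case, a single non-analytic point causes hardness, even if $\phi$ is infinitely differentiable.
- The two losses in Holland's regression and classification experiments behave differently. Under cross-entropy, his location–deviation risks can be minimized globally by stochastic gradients and a capping step (Proposition 7). Under squared loss, the case $\sigma=0$ is as hard as learning parity with noise (Proposition 8).

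**Relation to earlier work.** For non-decreasing convex $\phi$, our risks are shortfall risks (Föllmer and Schied, 2002) and optimized certainty equivalents (Ben-Tal and Teboulle, 2007), and they lead to convex programs. Beyond that case, Brownlees et al. (2015) and Leqi et al. (2022) bound the error of empirical minimizers without computing them. Holland (2020, 2023) proves stationarity guarantees. Duchi and Namkoong (2019) replace a variance penalty by a convex surrogate. Zhang et al. (2015) minimize non-convex Lipschitz losses over linear predictors in time exponential in $1/\varepsilon^2$.

The closest positive result is that of Shalev-Shwartz et al. (2011). They learn an $L$-Lipschitz sigmoid of a linear function improperly, with time and sample size $(L/\varepsilon)^{O(L)}$; see also Goel et al. (2017). Their loss is convex in the output of the sigmoid, so no rounding is needed. We treat losses that are non-convex in the prediction itself, using $O(\varepsilon^{-2})$ examples.

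Several of our ingredients have earlier sources. Moment relaxations are due to Lasserre (2001), and Gopalan et al. (2024) use label moments to handle polynomial losses. Enumerating short combinations of examples follows Ben-David and Simon (2000) and Zhang (2002). Differences of positive matrices with bounded trace and diagonal appear in Hazan et al. (2012). Our lower bound uses the parity argument of Kearns (1998) and Blum et al. (1994), with sparse parities embedded in ridge functions as in Klivans and Kothari (2014). The new step there is to carry out the embedding for *every* wrapper outside the two tractable classes.

**Notation.** $\mathcal H$ is the unit ball of a separable Hilbert space, and inputs lie in the same ball. We identify $h\in\mathcal H$ with the map $x\mapsto\langle h,x\rangle$. Positive constants $C,c$ may change between lines. Unless stated otherwise, they depend only on the wrapper and the loss.

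## 2 Two classes of risk functions

**Definition 1.** Let $\phi:\mathbb R\to\mathbb R$ be locally Lipschitz and let $Z$ be a bounded random variable.

- *Type M.* Suppose $\phi(0)=0$ and the slope of $\phi$ has a positive lower bound on each compact interval. Then $\mathrm M_\phi(Z)$ is the unique $\theta$ with $\mathbf E\,\phi(Z-\theta)=0$.
- *Type R.* Suppose $\phi$ is convex and has slopes both below and above $1$. Then $\mathrm R_\phi(Z)=\min_\theta[\theta+\mathbf E\,\phi(Z-\theta)]$.

We write $\mathrm T$ for a risk of either type and call $\phi$ its *wrapper*. A wrapper is *classical* if it is non-decreasing and convex.

The M-location has $\phi=\rho'(\cdot/\sigma)$. The location–deviation risk has $\phi=\eta\rho(\cdot/\sigma)$, and the slope condition is Holland's condition on $\eta$.

**Example 2.** Some standard choices are classified as follows.

| Wrapper | Type M | Type R |
|---|---|---|
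| Classical | Mean, upper expectiles | Conditional value-at-risk |
| Analytic, not classical | $\arctan$, $\tanh$ | Variance, pseudo-Huber, Holland's $0<\sigma<\infty$ |
| Neither | Catoni's $\operatorname{sign}(u)\log(1+\lvert u\rvert+u^2/2)$, lower expectiles | Huber dispersion, Holland's $\sigma=0$ |

A *predictor* is a measurable map $f$ from inputs to $[-1,1]$. Given a loss $\ell(t,y)$ and a random example $(X,Y)$, put $\mathrm T(f)=\mathrm T(\ell(f(X),Y))$. The *excess risk* of $f$ is $\mathrm T(f)-\inf_{h\in\mathcal H}\mathrm T(h)$. A ball of radius $B$ is handled by replacing $\ell(t,y)$ with $\ell(Bt,y)$.

We use two assumptions on the loss.

- **A1 (analytic).** For some $r_0,A>0$, every $\ell(\cdot,y)$ extends holomorphically to the complex $r_0$-neighborhood of $[-1,1]$, where its modulus is at most $A$.
- **A2 (convex).** Every $\ell(\cdot,y)$ is convex on $[-1,1]$.

The logistic loss satisfies both, as does the squared loss with bounded labels.

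## 3 Analysis of a learning algorithm

**How is efficiency measured?** We count operations on real numbers. An inner product, or an evaluation of $\phi$, $\ell$ or one of their derivatives, has unit cost.

**Theorem 3 (Global guarantee in polynomial time).** *Assume A1. Suppose that $\phi$ is real-analytic, or that $\phi$ is classical and A2 holds. There is a learner which takes $2n$ independent examples, $n\ge2$, and returns a predictor $\hat f$ such that, for every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathrm T(\hat f)\le\inf_{h\in\mathcal H}\mathrm T(h)+C\sqrt{\frac{\log(2/\delta)}{n}}.
$$
*Training and evaluating $\hat f$ take time at most $n^C$. The constant $C$ depends only on $\phi$, $r_0$ and $A$.*

**Reduction to a wrapped loss.** Put
$$
g(t,\theta,y)=\phi(\ell(t,y)-\theta),\qquad G(f,\theta)=\mathbf E\,g(f(X),\theta,Y).
$$
For type M, let $\Theta=[-A,A]$. For type R, let $\Theta=[-A-u_0,A-u_0]$, where $1\in\partial\phi(u_0)$. For every predictor, $\Theta$ contains the root or a minimizer in Definition 1.

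We compute estimates $V(\theta)$ on a grid in $\Theta$ that includes both endpoints, and then select
$$
\hat\theta=\begin{cases}
\text{a grid point minimizing }\theta+V(\theta)&\text{(type R)},\\
\text{the least grid point with }V(\theta)\le0,\text{ or }A\text{ if there is none}&\text{(type M)}.
\end{cases}\tag{1}
$$
In the classical case, $V(\theta)$ comes from convex empirical minimization over $\mathcal H$. We now describe the analytic case.

**The convex surrogate.** By Cauchy's estimate, $\ell$ is uniformly Lipschitz on a complex neighborhood of $[-1,1]$. Also, $\phi$ extends holomorphically near any compact interval. So there are $r\in(0,1]$ and $\Lambda\ge1$ such that $g$ is holomorphic in $(t,\theta)$ when both are within $r$ of their real ranges, with $|g|,|\partial_tg|,|\partial_\theta g|\le\Lambda$ there. Set
$$
\tau=r^2/16,\qquad N=\lceil\log_2n\rceil,\qquad \lambda_k=\Lambda r^{1-k},\qquad c_k=\partial_t^kg/k!.
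$$
Let $\pi(t,s)=\operatorname{clip}_{[-1,1]}(t+s)-t$. For $m\in\mathbb R^N$, define
$$
D(t,m)=\min_\nu\sum_{k=1}^N\lambda_k\Big|m_k-\int\pi(t,s)^k\,\nu(ds)\Big|,\tag{2}
$$
where $\nu$ ranges over distributions on the grid $\{j\tau/n:j=-n,\dots,n\}$. This is a linear program that does not involve the label. The surrogate loss is
$$
\tilde g(t,\theta,m,y)=g(t,\theta,y)+\sum_{k=1}^Nc_k(t,\theta,y)\,m_k+D(t,m).
$$
It is convex in $m$, because $D(t,\cdot)$ is a distance to a convex set.

To model the moments, use the features $\Phi_k(x)=2^{-1/2}(x^{\otimes\lfloor k/2\rfloor},x^{\otimes\lceil k/2\rceil})$, which have norm at most one. Let
$$
\mathcal Q_k=\Big\{x\mapsto\min\{\langle\Phi_k(x),P\Phi_k(x)\rangle,\tau^k\}\ :\ P\succeq0\text{ of finite rank},\ \operatorname{tr}P\le1/\tau\Big\}.
$$
We take $m_k=q_k^+-q_k^-$, where $q_k^\pm\in\mathcal Q_k$ are given by operators $P_k^\pm$.

> **Algorithm 1: Local moment relaxation with rounding.**
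>
> **Input:** two samples of size $n$, the first denoted $(x_i,y_i)$.
>
> 1. List all *centers* $h_0$ reachable from $0$ by at most $1/\tau^2$ projected updates $h_0\leftarrow\Pi_{\mathcal H}(h_0\pm\tau x_i)$.
> 2. For each $\theta$ on a grid of mesh at most $1/n$, and each center, minimize $n^{-1}\sum_i\tilde g(\langle h_0,x_i\rangle,\theta,m(x_i),y_i)$ over the $P_k^\pm$. Impose $\langle\Phi_k(x_i),P_k^\pm\Phi_k(x_i)\rangle\le\tau^k$ for all $i,k$. Let $V(\theta)$ be the best value over all centers.
> 3. Choose $\hat\theta$ by (1), and keep the corresponding $(h_0,m)$.
> 4. At an input $x$, put $t=\langle h_0,x\rangle$ and let $\nu$ attain $D(t,m(x))$. Let $f_u(x)$ be the $u$-quantile of $t+\pi(t,s)$ under $s\sim\nu$.
>
> **Return** the $f_u$ with $u\in\{1/n,\dots,1\}$ that has the least average of $g(f_u(x),\hat\theta,y)$ on the second sample.

**Remark 4 (Cost).** The running time is $n^{O(r^{-4})}$. For the arctangent risks with a fixed loss, $r$ can be taken of order $\min\{\sigma,1\}$. The algorithm establishes tractability; we do not claim that it is practical.

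**Main ideas of the proof.** Each $h\in\mathcal H$ is within $\tau$ of some center on all training inputs. Near that center, the wrapped loss is linear in the powers $\langle h-h_0,x\rangle^k$. The penalty $D$ pays for replacing fitted moments by genuine ones, for all labels at once.

The difficulty is statistical. The coefficients $c_k$ may grow like $r^{-k}$, whereas the Rademacher complexity of a degree-$k$ kernel class does not decay with $k$. Writing each power as a difference of two small squares gains a factor $\tau^{(k-1)/2}$, which outweighs this growth. Details are in Appendix C.1.

## 4 Hardness analysis

A *statistical query* (SQ) learner chooses functions $q(x,y)\in[-1,1]$ adaptively and receives their means up to an adversarial error. It has *cost* $Q$ if it makes at most $Q$ queries, each answered within $1/Q$. It may randomize, compute without limit, and output any predictor.

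We say that $(\mathrm T,\ell)$ has *polynomial SQ complexity* if there is an $\alpha\ge1$ with the following property. For every input dimension $d$ and $\varepsilon\in(0,1/2)$, some learner of cost $(d/\varepsilon)^\alpha$ attains excess risk at most $\varepsilon$ with probability at least $2/3$, on every distribution.

**Theorem 5 (Characterization of tractable risks).** *For a risk $\mathrm T$ of either type, the following are equivalent.*

1. *The wrapper $\phi$ is classical or real-analytic.*
2. *For every loss satisfying A1 and A2, $(\mathrm T,\ell)$ has polynomial SQ complexity.*

**Main ideas of the proof.** A $k$-th finite difference of $\phi$ is proportional to the correlation between a wrapped linear function and a parity of $k$ bits. This alone does not give hardness. Classical wrappers can have large differences too, but their curvature penalizes a predictor that tries to exploit them.

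For a non-classical wrapper, the curvature can be canceled. Mixtures of small convex losses, once wrapped, approximate a small multiple of any polynomial, with either sign. We use them to make the conditional risk almost constant in the prediction, so that only the parity signal remains. Efficient learning then forces the finite differences to decay geometrically, which implies analyticity. Details are in Appendix C.2.

**Remark 6 (Scope).** The lower bound is unconditional within the SQ model, and it makes no claim outside that model. The hard loss depends on $\phi$, but not on $d$, $\varepsilon$ or the learner. The quantifier over losses matters, as Proposition 7 shows.

## 5 Two standard losses

**Cross-entropy.** Let $q(x)$ be a probability vector on $K\ge2$ classes, with loss $L(q)=-\log q_Y(X)$. Given $\theta$, define the *capped* classifier
$$
q^\theta_y=\min\big\{q_y+\lambda,\ \max\{e^{-\theta},1/K\}\big\},
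$$
where $\lambda=\lambda(x)\ge0$ makes the entries sum to one.

**Proposition 7 (Capping).** *Let $\phi$ be of type R with its minimum at $0$, and put $\phi_+(u)=\phi(\max\{u,0\})$. For every $q$ with bounded loss and every $\theta$,*
$$
\mathrm R_\phi(L(q^\theta))\le\theta+\mathbf E\,\phi_+(L(q)-\theta).\tag{3}
$$
*Suppose also that $\phi$ is $\Lambda$-Lipschitz. Averaged stochastic subgradient descent on the right side, followed by capping, has expected excess risk $O(\Lambda(B+\log K)/\sqrt n)$ against linear softmax models of Frobenius norm at most $B$.*

This covers all of Holland's risks with $0\le\sigma<\infty$. Passing from $\phi$ to $\phi_+$ is the monotone hull construction, familiar from Maccheroni et al. (2009). The additional point is that a classifier can attain the value of the hull without seeing the label.

**Squared loss.** Fix $\gamma\in(0,1)$, and consider examples $(z,\beta)$ with $z$ uniform on $\{0,1\}^d$ and $\beta\in\{\pm1\}$. The *learning parity with noise* (LPN) assumption says that no polynomial-time algorithm distinguishes the following two cases with constant advantage:

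- $\mathbf E[\beta\mid z]=\gamma(-1)^{\langle s,z\rangle}$ for a uniformly random secret $s\in\{0,1\}^d$;
- $\beta$ is uniform and independent of $z$.

**Proposition 8 (Hardness at $\sigma=0$).** *Let $\phi(u)=\eta|u|$ with $\eta>1$, and let $\ell(t,y)=(t-y)^2$ with $|y|\le2$. Under LPN, no algorithm with training and evaluation time polynomial in $d$ and $1/\varepsilon$ attains excess $\mathrm R_\phi$-risk at most $\varepsilon$ with probability $2/3$ on all distributions.*

For linear regression under LPN, Holland's family is therefore learnable in polynomial time exactly when $\sigma>0$.

## A Overview of the appendix

Appendix B states the results we cite. Appendix C contains the proofs, in the order of the main text.

## B Background

For a fixed sample, write $\operatorname{Rad}(\mathcal F)=\mathbf E\sup_{f\in\mathcal F}\sum_{i\le n}\epsilon_if(x_i)$, with independent uniform signs $\epsilon_i$. Linear functionals of norm at most one, evaluated on vectors of norm at most one, have $\operatorname{Rad}\le\sqrt n$.

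**B1 (Contraction; Maurer, 2016).** Let $\mathcal F$ be vector-valued with coordinate classes $\mathcal F_j$. If each $\psi_i$ is $L$-Lipschitz in Euclidean norm on the range of $\mathcal F$, then
$$
\mathbf E\sup_{f}\sum_i\epsilon_i\psi_i(f(x_i))\le\sqrt2\,L\sum_j\operatorname{Rad}(\mathcal F_j).
$$
For scalar classes, the factor $\sqrt2$ can be dropped.

**B2 (Uniform deviations; Bartlett and Mendelson, 2002).** Suppose $|f|\le b$ on $\mathcal F$ and $\operatorname{Rad}(\mathcal F)\le b\sqrt n$ for every sample. With probability at least $1-\delta$, all empirical means are within $O(b\sqrt{\log(2/\delta)/n})$ of their expectations.

**B3 (Whitney's inequality with a uniform constant; Sendov, 1987).** Let $f$ be continuous on a compact interval $I$, and let $k\ge1$. Some polynomial of degree less than $k$ approximates $f$ uniformly on $I$ within $6\sup|\Delta_s^kf(a)|$. The supremum is over all $k$-th finite differences whose nodes $a,a+s,\dots,a+ks$ lie in $I$.

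**B4 (Bernstein; see DeVore and Lorentz, 1993).** If the best polynomial approximation errors of $f$ on $I$ decay geometrically in the degree, then $f$ is analytic on $I$. Conversely, suppose $f$ is holomorphic and bounded by $\Lambda$ within distance $r$ of $[-1,1]$. Then its Chebyshev coefficients are at most $2\Lambda\varrho^{-k}$ in modulus, for some $\varrho=\varrho(r)>1$.

## C Detailed proofs

### C.1 Proofs for section 3

**Lemma 9 (Selecting $\theta$).** *Let the grid have mesh at most $\varepsilon$, and suppose $V(\theta)\le\inf_hG(h,\theta)+\varepsilon$ at every grid point. If $G(f,\hat\theta)\le V(\hat\theta)+\varepsilon$, then $f$ has excess risk at most $C\varepsilon$.*

*Proof.* Fix $h\in\mathcal H$. For type R, let $\theta$ be the grid point nearest to a minimizer in $\Theta$ for $h$. Then
$$
\mathrm R_\phi(f)\le\hat\theta+V(\hat\theta)+\varepsilon\le\theta+G(h,\theta)+2\varepsilon\le\mathrm R_\phi(h)+C\varepsilon.
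$$

For type M, let $b>0$ bound the slope of $\phi$ from below on $[-2A,2A]$. Every grid point $\theta\ge\mathrm M_\phi(h)+\varepsilon/b$ has $G(h,\theta)\le-\varepsilon$, and hence $V(\theta)\le0$. So $\hat\theta\le\mathrm M_\phi(h)+\varepsilon/b+\varepsilon$.

If $V(\hat\theta)\le0$, then $G(f,\hat\theta)\le\varepsilon$, which gives $\mathrm M_\phi(f)\le\hat\theta+\varepsilon/b$. Otherwise $\mathrm M_\phi(f)\le A=\hat\theta$. ∎

**Lemma 10 (The surrogate).** *Let $t\in[-1,1]$ and $\theta\in\Theta$. The following hold for every $y$.*

1. *If $\nu$ attains $D(t,m)$, then $\int g(t+\pi(t,s),\theta,y)\,\nu(ds)\le\tilde g(t,\theta,m,y)+\Lambda/n$.*
2. *If $|s|\le\tau$, $|t+s|\le1$ and $m_k=s^k$, then $\tilde g(t,\theta,m,y)\le g(t+s,\theta,y)+3\Lambda/n$.*
3. *On the set $\{|m_k|\le\tau^k\text{ for all }k\}$, we have $|\tilde g|\le2\Lambda$. There, $\tilde g$ has Lipschitz constants $4\Lambda$ in $t$, $2\Lambda$ in $\theta$, and $2\lambda_k$ in $m_k$.*

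*Proof.* Apply Cauchy's estimates to $\partial_tg$ and $\partial_\theta g$. They give $|c_k|\le\lambda_k$ for $k\ge1$, and $|\partial_tc_k|,|\partial_\theta c_k|\le\Lambda r^{-k}$ for $k\ge0$. Since $\tau/r\le1/16$,
$$
\sum_{k>N}\lambda_k\tau^k\le\frac\Lambda n,\qquad
\sum_{k\ge1}k\lambda_k\tau^{k-1}\le2\Lambda,\qquad
\sum_{k\ge0}\Lambda(\tau/r)^k\le2\Lambda.\tag{4}
$$
Also $|\pi(t,s)|\le|s|$, and $\pi$ is 1-Lipschitz in each argument.

For part 1, expand $g$ about $t$ and integrate against $\nu$. Truncation at order $N$ costs at most $\Lambda/n$. Replacing each $\int\pi^k\,d\nu$ by $m_k$ costs at most $D(t,m)$ in total.

For part 2, note that $\pi(t,s)=s$. Taking $\nu$ to be the point mass at the grid point nearest to $s$ gives $D(t,m)\le2\Lambda/n$. Add the truncation error.

For part 3, the point mass at $0$ gives $D\le\sum_k\lambda_k\tau^k\le\Lambda/15$, so $|\tilde g|\le2\Lambda$. By (4), the Taylor part is $2\Lambda$-Lipschitz in each of $t$ and $\theta$, and $D$ is $2\Lambda$-Lipschitz in $t$. Each of these two parts is $\lambda_k$-Lipschitz in $m_k$. ∎

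**Lemma 11 (Linear predictors are represented).** *For every $h\in\mathcal H$, there are a center $h_0$ and a feasible $m$ in step 2 such that $s_i=\langle h-h_0,x_i\rangle$ satisfies $|s_i|\le\tau$ and $m_k(x_i)=s_i^k$ for all $i,k$.*

*Proof.* Start from $h_0=0$. While some $|s_i|>\tau$, update using $x_i$ and the sign of $s_i$. Each update lowers $\|h-h_0\|^2$ by at least $\tau^2$, since projection cannot increase this distance. The process therefore stops at a center, and $u=h-h_0$ has norm at most one.

Let $e=k\bmod2$, and put
$$
v_\pm=2^{-1/2}\big(\tau^{e/2}u^{\otimes\lfloor k/2\rfloor},\ \pm\tau^{-e/2}u^{\otimes\lceil k/2\rceil}\big).
$$
Then $\|v_\pm\|^2\le1/\tau$, and
$$
\langle v_\pm,\Phi_k(x_i)\rangle=\tfrac12\big(\tau^{e/2}s_i^{\lfloor k/2\rfloor}\pm\tau^{-e/2}s_i^{\lceil k/2\rceil}\big).
$$
The squares of these two numbers are at most $\tau^k$, and their difference is $s_i^k$. Take $P_k^\pm=v_\pm\otimes v_\pm$. ∎

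**Lemma 12 (Small squares).** $\operatorname{Rad}(\mathcal Q_k)\le3\tau^{(k-1)/2}\sqrt n$.

*Proof.* The map $w\mapsto\min\{w^2,\tau^k\}$ is $2\tau^{k/2}$-Lipschitz. By B1, it suffices to treat the functions $\langle\Phi_k,P\Phi_k\rangle^{1/2}$.

Let $\xi$ be a centered Gaussian vector with covariance $P$. Then
$$
\langle\Phi_k,P\Phi_k\rangle^{1/2}=\sqrt{\pi/2}\ \mathbf E|\langle\xi,\Phi_k\rangle|,\qquad \mathbf E\|\xi\|\le\tau^{-1/2}.
$$
Hence, for all signs and all admissible $P$,
$$
\sum_i\epsilon_i\langle\Phi_k(x_i),P\Phi_k(x_i)\rangle^{1/2}
\le\sqrt{\frac{\pi}{2\tau}}\ \sup_{\|v\|\le1}\sum_i\epsilon_i|\langle v,\Phi_k(x_i)\rangle|.
$$
The supremum has expectation at most $\sqrt n$, by B1. Finally, $2\sqrt{\pi/2}<3$. ∎

**Proof of Theorem 3.** Write $\varepsilon_n=\sqrt{\log(2/\delta)/n}$. Suppose first that $\phi$ is analytic.

*Generalization.* Consider all functions
$$
(x,y)\mapsto\tilde g(\langle h_0,x\rangle,\theta,m(x),y),\qquad h_0\in\mathcal H,\quad\theta\in\Theta,\quad m_k\in\mathcal Q_k-\mathcal Q_k.
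$$
This class does not depend on the data. Taking $m=0$ shows that it contains every function $g(\langle h,x\rangle,\theta,y)$.

By Lemma 10(3) and Cauchy–Schwarz, $\tilde g$ is 2-Lipschitz in the vector $(4\Lambda t,\,2\Lambda\theta,\,(2^{k+1}\lambda_km_k)_k)$. Note that $\lambda_k\tau^{(k-1)/2}=\Lambda4^{1-k}$. So B1 and Lemma 12 bound the Rademacher complexity of the class by
$$
2\sqrt2\,\Lambda\Big(4+2|\Theta|+6\sum_{k\ge1}2^{k+1}4^{1-k}\Big)\sqrt n\le C\sqrt n.
$$
By B2, with probability at least $1-\delta/2$, all its empirical means are accurate to $C\varepsilon_n$.

On this event, Lemmas 11 and 10(2) give the first inequality below, at every grid point. Lemma 10(1) gives the second:
$$
V(\theta)\le\inf_hG(h,\theta)+C\varepsilon_n,\qquad
\int_0^1G(f_u,\hat\theta)\,du\le V(\hat\theta)+C\varepsilon_n.\tag{5}
$$

*Choosing a quantile.* The map $u\mapsto f_u(x)$ is non-decreasing with values in $[-1,1]$. Thus the average of $G(f_{j/n},\hat\theta)$ over $j\le n$ is within $2\Lambda/n$ of the integral in (5).

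Condition on the first sample, and write $f_u=-1+\int_{-1}^1\mathbf 1\{f_u>w\}\,dw$. For each $w$, the sets $\{f_u>w\}$ are nested in $u$. Their Rademacher sums are therefore partial sums of one random walk, whose expected maximum is at most $2\sqrt n$ by Doob's inequality. Hence $\operatorname{Rad}(\{f_u\})\le4\sqrt n$.

Applying B1 and B2 to the second sample gives $G(\hat f,\hat\theta)\le V(\hat\theta)+C\varepsilon_n$, except with further probability $\delta/2$. Lemma 9 yields the risk bound.

*Running time.* There are at most $(2n+1)^{1/\tau^2}$ centers and $O(n)$ grid points. The constraints in step 2 make truncation inactive on the sample, so the objective is convex.

We may restrict $P_k^\pm$ to the span of the $\Phi_k(x_i)$. This preserves the sample values and does not increase the trace. Coordinates on that span come from the Gram matrix. Adding the variables of (2) for each $i$ gives a semidefinite program of polynomial size.

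Its feasible set is a product of simplices and sets of matrices, each with inner and outer radii between $n^{-C}$ and $n^C$. Its objective is $n^C$-Lipschitz. The ellipsoid method (Grötschel et al., 1988) solves it, and also (2), to accuracy $1/n$ in time $n^C$. These errors are absorbed in (5).

*The classical case.* Here $h\mapsto g(\langle h,x\rangle,\theta,y)$ is convex. Let $V(\theta)$ be its empirical minimum, computed to accuracy $1/n$ on the span of the inputs. Return the minimizer at $\hat\theta$. Since $g$ is bounded and Lipschitz in $(t,\theta)$, B1 and B2 give uniform deviations of at most $C\varepsilon_n$. Lemma 9 applies again. ∎

### C.2 Proofs for section 4

We first show that both risks contain the mean wrapped loss as a first-order perturbation.

**Lemma 13 (Linearization).** *There are a bounded random variable $Z_0$ and a constant $c_*>0$, depending only on $\mathrm T$, with the following property. Let $|Z|\le A$, and let $Z^{(p)}$ have the law of $Z$ with probability $p$ and the law of $Z_0$ otherwise. Uniformly in $Z$, for all small $p$,*
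$$
\mathrm T(Z^{(p)})=b(p)+c_*\,p\,\mathbf E\,\phi(Z)+O(p^2),
$$
*where $b(p)$ does not depend on $Z$.*

*Proof.* Let $\xi$ have a smooth density that is positive exactly on a bounded open interval. Put $\bar\phi(a)=\mathbf E\,\phi(a+\xi)$, which is smooth.

*Type M.* Choose $a$ with $\bar\phi(a)=0$, and put $Z_0=a+\xi$. We have $\bar\phi'(a)>0$. For $\theta=O(p)$,
$$
\mathbf E\,\phi(Z^{(p)}-\theta)=-\bar\phi'(a)\theta+p\,\mathbf E\,\phi(Z)+O(p^2).
$$
The left side is decreasing in $\theta$, so its root is $p\,\mathbf E\,\phi(Z)/\bar\phi'(a)+O(p^2)$.

*Type R.* Take the support of $\xi$ to be longer than the bounded interval on which $1\in\partial\phi$. Choose $a$ with $\bar\phi'(a)=1$, and put $Z_0=a+\xi$. Then $\bar\phi''(a)>0$, since otherwise $\phi'=1$ throughout the interior of the support of $Z_0$.

The convex function $J_0(\theta)=\theta+\bar\phi(a-\theta)$ therefore satisfies $J_0(\theta)\ge J_0(0)+c\min\{\theta^2,|\theta|\}$. The convex function $J(\theta)=\theta+\mathbf E\,\phi(Z-\theta)$ satisfies $J(\theta)\ge J(0)-C|\theta|$. For small $p$, it follows that
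$$
\min_\theta\,[(1-p)J_0(\theta)+pJ(\theta)]=(1-p)J_0(0)+p\,\mathbf E\,\phi(Z)+O(p^2).\qquad∎
$$

**The hard loss.** For a real polynomial $y(t)=\sum_jy_jt^j$, put $\|y\|=\sum_j4^j|y_j|$. Our labels are the polynomials that are convex on $[-1,1]$ and have $\|y\|\le A$. The loss is $\ell(t,y)=y(t)$, which satisfies A1 and A2.

Fix $a_0\in\mathbb R$. We take $A$ large enough, depending only on $\mathrm T$ and $a_0$, to admit the labels constructed below and all constants in the range of $Z_0$.

For $z$ uniform on $\{\pm1\}^d$, write $\chi_S(z)=\prod_{i\in S}z_i$. Define
$$
W_{k,s}(a)=\mathbf E\big[z_1\cdots z_k\,\phi(a+s(z_1+\dots+z_k))\big]=2^{-k}\Delta_{2s}^k\phi(a-ks).\tag{6}
$$

**Lemma 14 (Hiding a parity).** *Suppose $\phi$ is not classical. Let $1\le k\le d$, $0<s\le1/(6\sqrt{kd})$ and $|a^*-a_0|\le1$. Suppose $\omega=|W_{k,s}(a^*)|>0$. There are a randomized map from $\beta\in\{\pm1\}$ to labels $y$, and numbers $v$ and $\Delta\in[c\,\omega^8,C]$, such that:*

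1. *If $\beta$ is uniform, then $\mathbf E\,\phi(y(t))\ge v$ for every $t\in[-1,1]$.*
2. *Let $|S|=k$, $\beta=\chi_S(z)$ and $x=z/\sqrt d$. Then $h_S=6s\sqrt d\,\mathbf 1_S$ lies in $\mathcal H$, and $\mathbf E\,\phi(y(\langle h_S,x\rangle))\le v-\Delta$.*

*The constants depend only on $\phi$ and $a_0$.*

*Proof.* Let $H\ge1$ bound both $|\phi|$ and its Lipschitz constant on $[a_0-5,a_0+5]$. Write $W=W_{k,s}$. An integer $N\ge1$ will be chosen at the end.

*Step 1: signal labels.* Let $a=a_0+U_0+U_1+\dots+U_N$ with independent terms, where $U_0$ is uniform on $[-3,3]$ and the others are uniform on $[-1/N,1/N]$. This is the usual Ehrenpreis cutoff construction.

With probability $(1-\beta\operatorname{sign}W(a))/2$, output $y(t)=a+t/6$. Otherwise output $y=0$. Given $\beta$, the mean wrapped loss at $t$ is
$$
\tfrac12F(t)+\tfrac12\phi(0)-\tfrac\beta2\,\mathbf E_a\big[\operatorname{sign}W(a)\,(\phi(a+t/6)-\phi(0))\big],\tag{7}
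$$
where $F(t)=\mathbf E\,\phi(a+t/6)$.

In the setting of part 2, $\|h_S\|=6s\sqrt{kd}\le1$, and the prediction $t$ satisfies $t/6=s\sum_{i\in S}z_i$. The last term of (7) therefore has mean $-\frac12\mathbf E|W(a)|$.

The density of $a$ equals $1/6$ on $[a_0-2,a_0+2]$. On that interval $W$ is $H$-Lipschitz, and $\omega\le H$. Integrating over $|a-a^*|\le\omega/(2H)$ gives
$$
\tfrac12\mathbf E|W(a)|\ge\Gamma:=\omega^2/(24H).
$$

*Step 2: $F$ is nearly a polynomial.* Differentiating an average over $[-1/N,1/N]$ gives a difference of two values multiplied by $N/2$. Using one such average for each derivative, we get $|F^{(j)}|\le H(N/6)^j$ on $[-1,1]$ for $j\le N$.

Let $q$ be the Taylor polynomial of $F$ at $0$ of degree $N-1$. Then
$$
\sup_{[-1,1]}|F-q|\le H(e/6)^N\le H2^{-N},\qquad\|q\|\le He^{2N/3}\le H2^N.
$$
Put $\bar q=q/(H2^N)$. Since $\|\bar q\|\le1$, we have $|\bar q|,|\bar q''|\le1$ on $[-1,1]$. In particular, $t^2-\bar q(t)$ is convex there.

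*Step 3: canceling labels.* The wrapper is neither classical nor non-increasing. Both facts are witnessed by finitely many strict inequalities between values of $\phi$. They therefore persist for $\bar\phi(u)=\mathbf E\,\phi(u+\xi)$, where $\xi$ has a fixed smooth density supported close enough to $0$.

So there is a point $a_1$ with $c_1=\bar\phi'(a_1)>0$. There is also a point $a_2$ with $\bar\phi'(a_2)<0$ or $\bar\phi''(a_2)<0$. Put $\kappa=4^{-N}$, and define
$$
y_1(t)=a_1+\xi+\kappa(t^2-\bar q(t)),\qquad
y_2(t)=\begin{cases}a_2+\xi+\kappa t^2&\text{if }\bar\phi'(a_2)<0,\\ a_2+\xi\pm\sqrt\kappa\,t&\text{otherwise},\end{cases}
$$
where the sign is uniform and independent of $\xi$. These labels are convex and have bounded norm. Taylor's theorem gives, uniformly on $[-1,1]$ and for a fixed $c_2>0$,
$$
\begin{aligned}
\mathbf E\,\phi(y_1(t))&=\bar\phi(a_1)+c_1\kappa(t^2-\bar q(t))+O(\kappa^2),\\
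\mathbf E\,\phi(y_2(t))&=\bar\phi(a_2)-c_2\kappa t^2+O(\kappa^2).
\end{aligned}
$$
In the second case for $y_2$, the random sign removes the odd-order terms.

Mix $y_1$ and $y_2$ in the ratio $c_2:c_1$. The mean wrapped loss of the mixture is
$$
\text{const}-c_0\kappa\,\bar q(t)+O(\kappa^2),\qquad c_0=\frac{c_1c_2}{c_1+c_2}.
$$

*Step 4: combining the labels.* Output a signal label with probability $w$ and a canceling label otherwise, where
$$
\frac{w}{1-w}=\frac{2c_0\kappa}{H2^N}.
$$
Then $c\,8^{-N}\le w\le C8^{-N}$, and $(1-w)c_0\kappa\bar q=wq/2$. The part of the mean wrapped loss that does not involve $\beta$ equals
$$
v_0+\tfrac w2\big(F(t)-q(t)\big)+O(\kappa^2)
$$
for a constant $v_0$. It is within $C_1w2^{-N}$ of $v_0$, with $C_1$ independent of $N$.

Choose the least $N\ge1$ with $4C_12^{-N}\le\Gamma$. Put $v=v_0-C_1w2^{-N}$ and $\Delta=w\Gamma/2$. Part 1 holds because the term involving $\beta$ has mean zero. In part 2, that term has mean at most $-w\Gamma$, so the total is at most $v-\Delta$.

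Since $\Gamma\le C$, minimality of $N$ gives $2^{-N}\ge c\Gamma$. Hence $c\,\omega^8\le\Delta\le C$. ∎

**Proof of Theorem 5, (2) ⇒ (1).** Suppose $\phi$ is not classical, and fix any $a_0$. Let $\alpha$ be the exponent that (2) provides for the hard loss. We show that $\phi$ is analytic near $a_0$. Constants may now depend on $\alpha$ as well.

*The distributions.* Take $k,d,s,a^*$ as in Lemma 14. Turn $(z,\beta)$ into an example as follows. Set $x=z/\sqrt d$. With probability $p$, draw the label as in Lemma 14, and otherwise use the constant label $Z_0$.

Let $\mu_S$ be the resulting law when $\beta=\chi_S(z)$. Let $\mu_0$ be the law when $\beta$ is an independent uniform sign. Write $e_S(f)$ and $e_0(f)$ for the corresponding means of $\phi(y(f(x)))$, conditional on the first kind of label. Lemma 14 gives $e_0(f)\ge v$ for every predictor $f$, and $e_S(h_S)\le v-\Delta$.

Choose $p=c\Delta$ with $c$ small. By Lemma 13, any $f$ with $e_S(f)\ge v-\Delta/2$ has excess risk under $\mu_S$ at least
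$$
c_*p\Delta/2-Cp^2>\varepsilon:=c'\Delta^2,
$$
for a small constant $c'$. We may assume $\varepsilon<1/2$, and we have $\varepsilon\ge c\,\omega^{16}$.

*Counting sets.* A query induces a function $q(z,\beta)\in[-1,1]$ by averaging over the label. Its means under $\mu_S$ and $\mu_0$ differ by
$$
\mathbf E\big[\chi_S(z)\,(q(z,1)-q(z,-1))/2\big].
$$
By Parseval's identity, this exceeds $1/Q$ in modulus for at most $Q^2$ sets $S$.

Let $Q=(d/\varepsilon)^\alpha$. Fix the learner's random bits, and answer every query with its mean under $\mu_0$. These answers are valid for all but $Q^3$ sets $S$, and they determine a single output $f$.

The same Parseval argument, applied to the bounded function $\phi(y(f(x)))$, shows that $e_S(f)\ge v-\Delta/2$ for all but $C/\Delta^2$ sets. The learner fails on every set outside these two exceptional families. Averaging over its random bits and over $S$ gives
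$$
\frac23\binom dk\le Q^3+\frac C{\Delta^2}\le C\Big(\frac d{\omega^{16}}\Big)^{3\alpha}.\tag{8}
$$

*Analyticity.* Put $J=\lceil8^{48\alpha}\rceil$ and $d=Jk$. Since $\binom{Jk}k\ge J^k$, inequality (8) gives $\omega\le CJk\,8^{-k}$. This bound is trivial when $\omega=0$. It therefore holds for every $k\ge1$, every $0<s\le1/(6k\sqrt J)$ and every $|a^*-a_0|\le1$.

Let $I$ be the interval of length $1/(3\sqrt J)$ centered at $a_0$. By (6), every $k$-th difference of $\phi$ with nodes in $I$ has modulus at most $CJk\,4^{-k}\le C2^{-k}$. By B3, the polynomial approximation errors of $\phi$ on $I$ decay geometrically. By B4, $\phi$ is analytic on $I$. ∎

**Proof of Theorem 5, (1) ⇒ (2).** Algorithm 1 uses individual examples, so we give a separate SQ learner. By Lemma 9, it suffices to treat each $\theta$ on a grid of mesh $\varepsilon$. For each, we need a minimizer of $G(\cdot,\theta)$ over $\mathcal H$ and its value, both within $O(\varepsilon)$.

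If $\phi$ is classical, run $O(\varepsilon^{-2})$ steps of projected subgradient descent, as in Feldman et al. (2017). Obtain each coordinate of the mean subgradient from one query, with error $O(\varepsilon/\sqrt d)$. One further query gives the value at the averaged iterate.

If $\phi$ is analytic, B4 provides polynomials $\sum_{k\le N}a_k(y)t^k$ within $\varepsilon$ of $g(t,\theta,y)$. Here $N=O(\log(1/\varepsilon))$ and $\sum_k|a_k(y)|\le b=\varepsilon^{-O(1)}$. Put
$$
\Psi(x,y)=(a_k(y)x^{\otimes k})_{k\le N},\qquad w_h=(h^{\otimes k})_{k\le N}.
$$
Then $\|\Psi\|\le b$ and $|G(h,\theta)-\langle w_h,\mathbf E\Psi\rangle|\le\varepsilon$.

Fix an $\varepsilon$-net of $\mathcal H$ with at most $(3/\varepsilon)^d$ points. Draw $M=(d/\varepsilon)^{O(1)}$ independent standard Gaussian vectors $\xi_j$ in the feature space. By the Johnson–Lindenstrauss inequality and a union bound, except with probability $c\varepsilon$, every $h$ in the net satisfies
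$$
\Big|\frac1M\sum_j\langle\xi_j,w_h\rangle\langle\xi_j,\mathbf E\Psi\rangle-\langle w_h,\mathbf E\Psi\rangle\Big|\le\varepsilon,
\qquad \frac1M\sum_j\langle\xi_j,w_h\rangle^2\le2(N+1).
$$
Estimate each $\langle\xi_j,\mathbf E\Psi\rangle$ by one query, clipping $\langle\xi_j,\Psi\rangle$ to $[-b',b']$ and rescaling. The clipping bias has expected modulus at most $b^2/b'$.

By Markov's inequality, polynomially large $b'$ and $Q$ make all $M$ errors at most $\varepsilon/(N+1)$, except with probability $c\varepsilon$. We then know $G(h,\theta)$ within $O(\varepsilon)$ on the whole net, and we select its best point. A union bound over the grid, with $c$ small, finishes the proof. ∎

### C.3 Proofs for section 5

**Proof of Proposition 7.** The capped entries sum to at most one at $\lambda=0$, and to at least one for large $\lambda$. So $\lambda$ exists by continuity.

If $\theta\le\log K$, then $\min\{q_y,e^{-\theta}\}\le q_y^\theta\le e^{-\theta}$. Hence
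$$
0\le L(q^\theta)-\theta\le\max\{L(q)-\theta,0\}.
$$
Since $\phi$ is non-decreasing on $[0,\infty)$, inequality (3) follows. If $\theta>\log K$, then $q^\theta$ is uniform. Its risk is at most $\log K+\phi(0)$, and (3) holds again.

For linear softmax models, the right side of (3) is jointly convex in the weights and $\theta$. Its stochastic subgradients have norm $O(\Lambda)$, since $\Lambda>1$. Losses lie in $[0,2B+\log K]$, so one interval of that length contains a minimizing $\theta$ for the original risk of every model.

Restrict $\theta$ to that interval. Because $\phi_+\le\phi$, the convex minimum is at most the best original risk. The standard bound for averaged projected stochastic subgradient descent, combined with (3), gives the claim. ∎

**Proof of Proposition 8.** Let $g(u)=|u^2-1|$. In the sense of distributions,
$$
g''=4\delta_1+4\delta_{-1}+2-4\cdot\mathbf 1_{(-1,1)}.
$$
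Put $\omega=2\pi d$. Given $(z,\beta)$, set $x=z/\sqrt d$. With probability $1/2$, set $y=0$. Otherwise draw $y$ from the density $(1+\beta\cos\omega y)/4$ on $[-2,2]$. Then $\mathbf E[g(t-y)\mid\beta]=F(t)+\beta F_1(t)$, where
$$
F(t)=\frac{g(t)}2+\frac18\int_{-2}^2g(t-y)\,dy,\qquad F_1(t)=\frac18\int_{-2}^2g(t-y)\cos\omega y\,dy.
$$
The formula for $g''$ shows that $F''=0$ on $(-1,1)$ and $F''\ge0$ elsewhere. Since $F$ is even, it attains its global minimum $F(0)$ on all of $[-1,1]$. Two integrations by parts give
$$
F_1(t)=\omega^{-2}(1-\cos\omega t)\qquad(|t|<1).
$$
For a secret $s\ne0$, take $h=s/(2\sqrt d)$. Then $\langle h,x\rangle\in[0,1/2]$ and $\cos(\omega\langle h,x\rangle)=(-1)^{\langle s,z\rangle}$. In the parity case, it follows that $\mathbf E\,g(\langle h,x\rangle-y)=F(0)-\gamma\omega^{-2}$.

Use such an example with probability $p=(\eta-1)/(2\eta^2)$. Otherwise use $x=0$ with a uniform label $y=\pm1$. In the parity case, taking $\theta=1$ gives
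$$
\mathrm R_\phi(h)\le1+\eta pF(0)-\eta p\gamma\omega^{-2}.
$$
In the independent case, every predictor $f$ and every $\theta$ satisfy
$$
\begin{aligned}
\theta+\eta\,\mathbf E|(f(x)-y)^2-\theta|
&\ge\theta+\eta(1-p)(1-\theta)_++\eta p\big(F(0)-|\theta-1|\big)\\
&\ge1+\eta pF(0).
\end{aligned}
$$
The last step uses $\eta p\le1$ and $\eta(1-2p)\ge1$.

The two cases are separated by a gap of order $d^{-2}$. Run the learner with $\varepsilon$ equal to a small fraction of the gap, and estimate the risk of its output on fresh examples. Since $\mathrm R_\phi$ is $\eta$-Lipschitz in Wasserstein distance and the losses are bounded, polynomially many examples suffice. For the same reason, the data can be rounded to inverse-polynomial precision. Comparing the estimate with the midpoint of the gap distinguishes the two cases, contradicting LPN. ∎
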